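# Short Proofs for Feature Matching in Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The catch-all estimator of Xia and Tong (2011) fits a possibly wrong time series model by pooling its prediction errors over several horizons. Their main theorem says that the estimator is asymptotically normal about the best-matching parameter. We give a short proof. A single one-sided inequality for ergodic averages yields both consistency and the convergence of the Hessian, and the centering of the score follows from these. The central limit theorem that is needed is proved directly, using blocks so short that the triangle inequality controls them.

The theorem as printed needs corrections, which we justify by counterexamples. We also prove the companion theorem on limit cycles by a pigeonhole argument that gives a rate of convergence.

*Key words and phrases:* catch-all estimator, feature consistency, limit cycles, measurement errors, misspecified models, strong mixing.

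## 1. Introduction

Dynamical models have been fitted through their prediction errors at least since Yule (1927) studied the sunspots. When the model is wrong, the fit depends on how far ahead one predicts; see, for example, Cox (1961) and Tiao and Xu (1993). Xia and Tong (2011), henceforth XT, fit one model to all horizons up to $m$ at once. Two of their theorems describe this estimator.

### 1.1 Two Limit Theorems and Related Work

1. *Long series.* Theorem D of XT is their general result, and we regard it as their main theorem. For fixed $m$, it gives asymptotic normality about the optimal parameter. Its proof refers to Wu (1981) for consistency. It then treats the score and the Hessian three times: in general, for autoregressions and for nonlinear skeletons. It quotes a central limit theorem for mixing sequences, another for martingales, and the mixing theorem of Pham and Tran (1985).

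The shortest alternative known to us is the standard argument for extremum estimators. See Jennrich (1969) and Newey and McFadden (1994), and, for wrong dynamical models, Ljung and Caines (1979) and Domowitz and White (1982). That argument uses uniform laws of large numbers for the loss and for its Hessian, differentiation under the expectation, and a central limit theorem such as that of Ibragimov (1962). Somalwar et al. (2026) give recent asymptotics for multi-step losses in linear systems.

2. *Long horizons.* Theorem C of XT concerns a stable cycle observed with noise. It says that the optimal parameter tends to the true one as $m\to\infty$. Hansen (2011) gives an analogue for a latent AR(1) process.

### 1.2 The Objectives

We prove Theorem D without quoting any uniform law, any theorem on estimators or any central limit theorem for dependent variables. We quote only two facts about dependence, the ergodic theorem and the covariance inequality. The two special models then follow by substitution.

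The devices are classical, and the economy comes from the way they are combined. Linearizing the normal equation is the method of Cramér (1946). Our first lemma is the argument of Wald (1949), and is one half of the ergodic theorem of Choirat, Hess and Seri (2003). Our second uses the blocks of Bernstein (1927), with the logarithmic lengths familiar under exponential mixing.

Read literally, Theorem D is false. Its factor $T^{-1/2}$ should be $T^{1/2}$, its proof relies on three conditions that its hypotheses do not supply, and its formulas for the special models need amendment. We prove the corrected theorem. Section 4 shows that none of the three conditions can be dropped.

## 2. The Approach

Let $Y_t=(y_t,\ldots,y_{t-p+1})^\top$. Let $g_\theta^{[k]}(Y_t)$ be the $k$-step predictor of the postulated model, where $\theta\in\Theta\subset\mathbb R^q$. Fix a finite $m$ and weights $w_k\ge0$, and put
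$$
\ell_t(\theta)=\sum_{k=1}^m w_k\{y_{t+k}-g_\theta^{[k]}(Y_t)\}^2 .
$$
Write $\mathbf E_T$ for the average over $t=1,\ldots,T$. The estimator $\tilde\theta_T$ is a measurable minimizer of $\mathbf E_T\ell_t(\theta)$, and the optimal parameter $\vartheta$ minimizes $\mathbf E\ell_t(\theta)$.

Let $r_{t,k}=y_{t+k}-g_\vartheta^{[k]}(Y_t)$. Let $\dot g_{t,k}$ and $\ddot g_{t,k}$ be the gradient and Hessian of $\theta\mapsto g_\theta^{[k]}(Y_t)$ at $\vartheta$. Define
$$
\xi_t=-\tfrac12\nabla\ell_t(\vartheta)=\sum_{k=1}^m w_kr_{t,k}\dot g_{t,k},\qquad H_t(\theta)=\tfrac12\nabla^2\ell_t(\theta),
$$
$$
\Omega=\mathbf EH_t(\vartheta)=\sum_{k=1}^m w_k\mathbf E(\dot g_{t,k}\dot g_{t,k}^\top-r_{t,k}\ddot g_{t,k}),\qquad
\Lambda=\sum_{j=-\infty}^{\infty}\operatorname{Cov}(\xi_0,\xi_j). \tag{2.1}
$$
The result to be proved is
$$
T^{1/2}(\tilde\theta_T-\vartheta)\xrightarrow{D}N(0,\Omega^{-1}\Lambda\Omega^{-1}). \tag{2.2}
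$$

### 2.1 Averages at a Moving Parameter

Ergodic averages satisfy a form of Fatou's lemma: if $\theta_T\to\theta$, then $\liminf\mathbf E_Tf_t(\theta_T)\ge\mathbf Ef_t(\theta)$. Applied to the nonnegative loss, this gives consistency. Applied to the entries of $H_t$ and $-H_t$, it turns the normal equation into
$$
\mathbf E_T\xi_t=\Omega_T(\tilde\theta_T-\vartheta),\qquad\Omega_T\to\Omega. \tag{2.3}
$$
The right side tends to zero, so $\mathbf E\xi_t=0$. The expected loss is therefore never differentiated, and it may be infinite away from $\vartheta$.

### 2.2 Blocks of Logarithmic Length

In a blocking proof of a central limit theorem, most of the labor goes into the tails of the block sums, usually through truncation and a fourth-moment estimate. Under exponential mixing, gaps of length $\log^2T$ already decouple the blocks, so the blocks can have length $\log^4T$. Bounding a block sum term by term then loses only a power of $\log T$, while any moment above the second gains a power of $T$. For the full argument, see Theorem A in the Appendix.

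## 3. Two Models with Measurement Errors

Let $y_t=x_t+\eta_t$, where $\{x_t\}$ is stationary. The errors $\eta_t$ are i.i.d., independent of $\{x_t\}$, with mean zero and finite variance. Form $X_t$ and $N_t$ from $x_t$ and $\eta_t$ as $Y_t$ is formed from $y_t$.

### 3.1 Linear Autoregressions

Let $\Phi(\theta)$ be the companion matrix with first row $\theta^\top$, and let $e_1=(1,0,\ldots,0)^\top$. Then $g_\theta^{[k]}(v)=e_1^\top\Phi(\theta)^kv$. Suppose that $x_t$ is a causal AR($p$) process with companion matrix $\Phi$ and nondegenerate i.i.d. centered innovations $\varepsilon_t$. With $\Psi=\Phi(\vartheta)$, the quantities in (2.1) are given by
$$
r_{t,k}=\sum_{j=0}^{k-1}e_1^\top\Phi^je_1\,\varepsilon_{t+k-j}+\eta_{t+k}+e_1^\top(\Phi^k-\Psi^k)X_t-e_1^\top\Psi^kN_t, \tag{3.1}
$$
$$
\Omega=\sum_{k=1}^m w_k\mathbf E\Big[\dot g_{t,k}\dot g_{t,k}^\top-e_1^\top(\Phi^k-\Psi^k)X_t\,\nabla^2g_\vartheta^{[k]}(X_t)+e_1^\top\Psi^kN_t\,\nabla^2g_\vartheta^{[k]}(N_t)\Big]. \tag{3.2}
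$$
These are the formulas of XT, with their $\Phi^kN_t$ corrected to $\Psi^kN_t$.

### 3.2 Nonlinear Skeletons

Suppose that $x_t=g_{\theta_0}(X_{t-1})$ and that $g_\theta^{[k]}$ is obtained by iteration. Put
$$
\beta_{t,k}=g_{\theta_0}^{[k]}(X_t)-g_\vartheta^{[k]}(Y_t),\qquad
\zeta_t=\sum_{k=1}^m w_k(\eta_t\dot g_{t-k,k}+\beta_{t,k}\dot g_{t,k}).
$$
Then
$$
\Omega=\sum_{k=1}^m w_k\mathbf E(\dot g_{t,k}\dot g_{t,k}^\top-\beta_{t,k}\ddot g_{t,k}),\qquad
\Lambda=\lim_{T\to\infty}T^{-1}\operatorname{Var}\Big(\sum_{t=1}^T\zeta_t\Big). \tag{3.3}
$$
XT omit the term $\beta_{t,k}\ddot g_{t,k}$ and give $\Lambda=\operatorname{Var}(\zeta_t)$. Their formulas follow from (3.3) when the omitted term has mean zero and the $\zeta_t$ are uncorrelated. Example 4.4 shows that both formulas can fail otherwise. Theorem B in the Appendix covers the two models.

Now let the skeleton approach a stable cycle, and let $m$ grow. Under $\theta_0$, the total squared distance from the predicted orbit to the cycle stays bounded. The same must hold under the optimal parameter. Its predicted orbit therefore follows the cycle within $O(m^{-1/2})$ for at least one full turn, and one turn identifies the parameter. Stability is needed only at $\theta_0$, whereas XT assume it throughout $\Theta$. See Theorem C in the Appendix.

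## 4. Issues of the Assumptions

Besides conditions (C1)–(C4) of XT, recalled in the Appendix, we use the following.

**(R1)** The point $\vartheta$ is interior to $\Theta$, and $\tilde\theta_T$ is tight in $\Theta$. That is, for each $\gamma>0$ there is a compact $K\subset\Theta$ with $\liminf_TP(\tilde\theta_T\in K)\ge1-\gamma$.

**(R2)** For some closed ball $B\subset\Theta$ about $\vartheta$, we have $\mathbf E\sup_{\theta\in B}\|\nabla^2g_\theta^{[k]}(Y_t)\|^2<\infty$ for all $k\le m$.

**(R3)** $\mathbf E\|\xi_t\|^s<\infty$ for some $s>2$.

Tightness is automatic for compact $\Theta$, and for interior $\vartheta$ it is a consequence of (2.2). Condition (R2) is weaker than XT's assumption of bounded second derivatives, when that is read as applying to each $k$-step predictor. Condition (R3) is asserted in their proof as a consequence of (C2), and by Hölder's inequality it is one when $\delta>3$. For autoregressions with closed $\Theta$, only the interiority of $\vartheta$ has to be assumed.

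In each example below, (C1)–(C4) hold and the second derivative of $g_\theta$ in $\theta$ is bounded on the range of the data. Unless stated otherwise, $p=m=w_1=1$.

**Example 4.1** (Only (R1) fails). Let the $y_t$ be i.i.d. $N(0,1)$. If $g_\theta\equiv\theta$ and $\Theta=[0,1]$, then $\tilde\theta_T\ge0=\vartheta$, which rules out (2.2). If $g_\theta\equiv\theta/(1+\theta^2)$ and $\Theta=\mathbb R$, then again $\vartheta=0$. But $g_\theta=g_{1/\theta}$, so the minimizers can be chosen with $|\tilde\theta_T|\ge1$.

**Example 4.2** (Only (R2) fails). Let the $y_t$ be i.i.d. with $P(y_t=n)=2^{-n}$ for $n\ge1$. Take $m=2$, $(w_1,w_2)=(0,1)$, $\Theta=[-1/4,1/4]$ and $g_\theta(v)=\theta+f(v)$. Here $f$ is smooth, with $f(n)=-n$ and $f(u-n)=2+\tanh^3(4^nu)$ for $n\ge1$ and $|u|\le1/4$. Then
$$
g_\theta^{[2]}(n)=2+d_\theta(n),\qquad d_\theta(n)=\theta+\tanh^3(4^n\theta),
$$
so $\vartheta=0$, $\Omega=1$ and $\Lambda=2$. Comparing the losses at $\tilde\theta_T$ and at $0$ gives
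$$
\mathbf E_T\,d_{\tilde\theta_T}(y_t)^2\le\tfrac52\sum_{n\ge1}\big|\mathbf E_T\{(y_{t+2}-2)1(y_t=n)\}\big|=O_P(T^{-1/2}),
$$
because the $n$th average has second moment $2^{1-n}/T$.

If $|\tilde\theta_T|\ge T^{-2/3}$, then $d_{\tilde\theta_T}(y_t)^2\ge1/6$ whenever $2^{y_t}\ge T^{1/3}$. With probability tending to one, the proportion of such $t$ is at least $T^{-1/3}/2$, which is too large for the display. Hence $P(|\tilde\theta_T|\ge T^{-2/3})\to0$, and $T^{1/2}\tilde\theta_T$ tends to $0$ rather than to $N(0,2)$.

**Example 4.3** (Only (R3) fails). Let the $y_t$ be i.i.d. and symmetric, with $P(|y_t|>u)=u^{-5}$ for $u\ge1$. Take $g_\theta(v)=v+\theta v^2$ and $\Theta=[-1,1]$. Then (C2) holds with $\delta=9/4$, and $\vartheta=0$. For all large $T$,
$$
\tilde\theta_T=\frac{\sum y_{t+1}y_t^2-\sum y_t^3}{\sum y_t^4}.
$$
The first sum is $O_P(T^{1/2})$, while $T^{-3/5}\sum y_t^3$ has a nondegenerate stable limit of index $5/3$. Thus $T^{1/2}\tilde\theta_T$ is not tight.

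**Example 4.4** (The skeleton formulas). Take $p=2$, $\Theta=[-1,1]$ and $g_\theta(v_1,v_2)=\theta+(\frac14+\theta^2)(v_1+v_2)$. Let $\theta_0=0$ and $x_t\equiv0$, and let the $\eta_t$ be independent fair signs. The expected loss is a constant plus $2\theta^2+2\theta^4$, and $\xi_t=\eta_{t+1}-(\eta_t+\eta_{t-1})/4$. Hence $\Omega=2$ and $\Lambda=1/4$. The printed formulas give $1$ and $5/8$.

## 5. Concluding Remarks and Further Problems

The proof of (2.3) uses only ergodicity from (C1), and it does not use (R3). Since $\Omega$ is nonsingular, (2.3) shows that (2.2) holds *if and only if* $T^{1/2}\mathbf E_T\xi_t\to N(0,\Lambda)$ in distribution. Any weakening of (R3) is thus purely a question about sums. For general sums, finite variance is not enough, however fast the mixing (Herrndorf, 1983).

We have kept $m$ and the weights fixed as $T$ grows, as XT do in Theorem D. Estimated weights and horizons that increase with $T$ are not treated here.

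## Appendix: Theoretical Justification

The conditions of XT are as follows, for $1\le k\le m$.

**(C1)** The series $\{y_t\}$ is strictly stationary, and its strong mixing coefficients decay exponentially.

**(C2)** For some $\delta>2$, the variables $y_t$ and $g_\vartheta^{[k]}(Y_t)$ lie in $L^{2\delta}$, and $\dot g_{t,k}$ and $\ddot g_{t,k}$ lie in $L^\delta$.

**(C3)** The map $\theta\mapsto g_\theta^{[k]}(Y_t)$ is twice continuously differentiable on $\Theta$, and $\Omega$ is nonsingular.

**(C4)** The point $\vartheta$ is the only minimizer of $\mathbf E\ell_t(\theta)$ in $\Theta$.

We quote two facts.

*Ergodic theorem* (Birkhoff, 1931). If $\{f_t\}$ is stationary, ergodic and integrable, then $\mathbf E_Tf_t\to\mathbf Ef_t$ almost surely. By truncation, an integrable negative part suffices. Stationary strongly mixing sequences are ergodic.

*Covariance inequality* (Davydov, 1968; Hall and Heyde, 1980, Appendix III). Let $U$ and $V$ be real or complex variables, measurable with respect to two $\sigma$-fields whose strong mixing coefficient is $\alpha$. Then, for an absolute constant $C$ and $2<s\le\infty$,
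$$
|\mathbf EUV-\mathbf EU\,\mathbf EV|\le C\alpha^{1-2/s}\|U\|_s\|V\|_s. \tag{A.1}
$$

**Lemma 1.** *Let $\{y_t\}$ be stationary and ergodic. Let $f_t(\theta)=f(y_{t-p+1},\ldots,y_{t+m};\theta)$ be measurable in the data and continuous in $\theta\in K\subset\mathbb R^q$, and let $\inf_Kf_t$ have an integrable negative part. Then, outside a single null set,*
$$
\liminf_j\mathbf E_{T_j}f_t(\theta_j)\ge\mathbf Ef_t(\theta)\qquad\text{whenever }T_j\to\infty\text{ and }\theta_j\to\theta\text{ in }K.
$$

*Proof.* Apply the ergodic theorem to $\inf_{U\cap K}f_t$ for each of the countably many open balls $U$ that meet $K$ and have rational center and radius. If $\theta\in U$, then eventually $\theta_j\in U$, so the lower limit is at least $\mathbf E\inf_{U\cap K}f_t$. Let $U$ decrease to $\theta$ and use monotone convergence. ∎

**Lemma 2.** *Let $\{\xi_t\}$ be strictly stationary and centered, with exponentially decaying strong mixing coefficients $\alpha(j)$ and with $\mathbf E\|\xi_t\|^s<\infty$ for some $s>2$. Then the series $\Lambda$ converges absolutely, and $T^{1/2}\mathbf E_T\xi_t\to N(0,\Lambda)$ in distribution.*

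*Proof.* We may take $s\le3$. Absolute convergence follows from (A.1). Fix $u\in\mathbb R^q$, and put $v_t=u^\top\xi_t$ and $\sigma^2=u^\top\Lambda u$. Since the covariances are summable, a sum of $j$ distinct terms $v_t$ has variance $O(j)$, and a sum of $j$ consecutive terms has variance $j\{\sigma^2+o(1)\}$.

Let $a=\lceil\log^2T\rceil$, $b=a^2$ and $n=\lfloor T/(a+b)\rfloor$. In $\{1,\ldots,T\}$, take $n$ blocks of length $b$ separated by gaps of length $a$. Let $U_1,\ldots,U_n$ be the sums of $T^{-1/2}v_t$ over these blocks. Only $o(T)$ indices are left out, so $T^{1/2}\mathbf E_Tv_t-\sum_jU_j\to0$ in $L^2$. Moreover, $n\mathbf EU_1^2\to\sigma^2$, and the triangle inequality in $L^s$ gives
$$
n\mathbf E|U_1|^s\le T^{1-s/2}b^s\,\mathbf E|v_0|^s\to0 .
$$
Since $|e^{ix}-1-ix+x^2/2|\le|x|^s$, it follows that $\mathbf Ee^{iU_1}=1-\sigma^2/(2n)+o(1/n)$. Splitting off one block at a time by (A.1) for bounded variables, we obtain
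$$
\mathbf Ee^{i(U_1+\cdots+U_n)}=(\mathbf Ee^{iU_1})^n+O\{n\alpha(a)\}\to e^{-\sigma^2/2}.
$$
Thus the characteristic function of $T^{1/2}\mathbf E_T\xi_t$ converges to that of $N(0,\Lambda)$. ∎

**Theorem A** (Theorem D of XT, general part). *Assume (C1)–(C4), (R1) and (R2).*

1. *We have $\tilde\theta_T\to\vartheta$ in probability and $\mathbf E\xi_t=0$. There are matrices $\Omega_T$, converging to $\Omega$ in probability, such that $\mathbf E_T\xi_t=\Omega_T(\tilde\theta_T-\vartheta)$ with probability tending to one.*
2. *If (R3) also holds, then $T^{1/2}(\tilde\theta_T-\vartheta)\to N(0,\Omega^{-1}\Lambda\Omega^{-1})$ in distribution.*

*Proof.* By (C2), (R2) and the mean value theorem, each residual and its first two derivatives have square-integrable suprema over $B$. Hence $\xi_t$ and $\sup_B\|H_t\|$ are integrable. Define
$$
\Omega_T=\int_0^1\mathbf E_TH_t\{\vartheta+u(\tilde\theta_T-\vartheta)\}\,du
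$$
when $\tilde\theta_T\in B$, and $\Omega_T=\Omega$ otherwise.

Fix a compact $K\subset\Theta$. Work outside the null sets of Lemma 1 and the ergodic theorem, along those $T$ for which $\tilde\theta_T\in K$. If a subsequence $\tilde\theta_{T_j}$ tends to $\theta$, Lemma 1 applied to $\ell_t\ge0$ gives
$$
\mathbf E\ell_t(\theta)\le\liminf_j\mathbf E_{T_j}\ell_t(\tilde\theta_{T_j})\le\lim_j\mathbf E_{T_j}\ell_t(\vartheta)=\mathbf E\ell_t(\vartheta).
$$
So $\theta=\vartheta$ by (C4), and hence $\tilde\theta_T\to\vartheta$.

Next apply Lemma 1 on $B$ to the entries of $H_t$ and $-H_t$. It gives $\mathbf E_TH_t(\theta_T)\to\Omega$ for every sequence $\theta_T\to\vartheta$. Choosing $\theta_T$ to maximize $\|\mathbf E_TH_t(\cdot)-\Omega\|$ on the segment from $\vartheta$ to $\tilde\theta_T$ shows that $\Omega_T\to\Omega$.

We have proved that
$$
1(\tilde\theta_T\in K)\,(\|\tilde\theta_T-\vartheta\|+\|\Omega_T-\Omega\|)\to0\quad\text{almost surely}.
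$$
By (R1), both norms tend to zero in probability.

When $\tilde\theta_T$ is interior to $B$, the gradient of $\mathbf E_T\ell_t$ vanishes there. Integrating the Hessian along the segment then gives $\mathbf E_T\xi_t=\Omega_T(\tilde\theta_T-\vartheta)$. The left side tends to $\mathbf E\xi_t$ and the right side to zero. This proves part 1.

Finally, $\xi_t$ is a function of $y_{t-p+1},\ldots,y_{t+m}$, so it inherits exponential mixing. Part 2 follows from part 1, Lemma 2 and Slutsky's lemma. ∎

XT also write the criterion with the $k$th horizon averaged over $t\le T-k$. The same proof covers that version: Lemma 1 is applied to each horizon, and the average score changes by $O_P(1/T)$.

**Theorem B** (Theorem D of XT, special models). *Assume (C1)–(C4), with $\vartheta$ interior to $\Theta$.*

1. *In Section 3.1, let $\varepsilon_t$ and $\eta_t$ have a finite moment of order greater than 4. If $\Theta$ is closed, or if (R1) holds, then (2.2) holds with (3.1) and (3.2).*
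2. *In Section 3.2, let each $\nabla^2g_\theta^{[k]}(Y_t)$ be bounded for $\theta$ near $\vartheta$. If (R1) and (R3) hold, then (2.2) holds with (3.3).*

*Proof.* 1. The predictors are linear in $Y_t$ and polynomial in $\theta$, which gives (R2). The coordinates of $\xi_t$ are quadratic forms in the observations, which gives (R3). Iterating the autoregression gives (3.1). Substitute (3.1) in (2.1) and use $\ddot g_{t,k}=\nabla^2g_\vartheta^{[k]}(X_t)+\nabla^2g_\vartheta^{[k]}(N_t)$. Products of independent centered factors have mean zero, which leaves (3.2).

It remains to check tightness when $\Theta$ is closed. Choose $k$ with $w_k>0$, and put $A_T=e_1^\top\Phi(\tilde\theta_T)^k$. Since $\mathbf E_T\ell_t(\tilde\theta_T)\le\mathbf E_T\ell_t(\vartheta)$, the sequence $\mathbf E_T(A_TY_t)^2$ is almost surely bounded. The limit of $\mathbf E_TY_tY_t^\top$ is positive definite, because each $y_t$ contains a fresh innovation. Hence $A_T$ is bounded.

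An eigenvalue $z$ of $\Phi(\tilde\theta_T)$ has eigenvector $v=(z^{p-1},\ldots,1)^\top$, so $z^{k+p-1}=A_Tv$ and $|z|^k\le\max(1,\|A_T\|_1)$. The eigenvalues are therefore bounded. So are the coordinates of $\tilde\theta_T$, which up to sign are their elementary symmetric functions. This gives (R1), and Theorem A applies.

2. Condition (R2) is immediate, so Theorem A applies. We have $r_{t,k}=\eta_{t+k}+\beta_{t,k}$, where $\eta_{t+k}$ is centered and independent of $Y_t$. This gives the formula for $\Omega$. The sum $\sum_{t=1}^T(\xi_t-\zeta_t)$ telescopes to at most $m(m+1)$ terms of the form $\pm w_k\eta_{t+k}\dot g_{t,k}$. It is therefore bounded in $L^2$, which gives the formula for $\Lambda$. ∎

The last theorem does not use (C1)–(C4) or stationarity.

**Theorem C** (Theorem C of XT, with a rate). *Let $x_t=g_{\theta_0}(X_{t-1})$, with $X_0$ fixed, and let $y_t=x_t+\eta_t$, where the $\eta_t$ are independent and centered with $|\eta_t|\le\kappa$. Suppose that $X_t-C_t\to0$, where $C_t=(c_t,\ldots,c_{t-p+1})^\top$ is an orbit of period $\tau$ whose Lyapunov exponents are all negative. Suppose that $g_{\theta_0}$ is continuously differentiable near both orbits, and that the functions $g_\theta$, $\theta\in\Theta$, share a Lipschitz constant $L$ on fixed balls about the points of the cycle. If $\kappa$ is small enough, the following hold.*

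1. *For each $n$, the laws of $(y_{m+1},\ldots,y_{m+n})$ obtained by starting the recursion at $X_0$ and at the observed value $Y_0$ are product measures. They differ by a translation of size $O(\rho^m)$, for some $\rho<1$.*
2. *Let $\theta_{\{m\}}$ minimize $\sum_{k=1}^m\mathbf E\{y_k-g_\theta^{[k]}(Y_0)\}^2$, and put $D(\theta)=\sum_{k=1}^\tau\{g_\theta(C_{k-1})-c_k\}^2$. Then $D(\theta_{\{m\}})=O(1/m)$. In particular, $\theta_{\{m\}}\to\theta_0$ if $D(\theta)\to0$ forces $\theta\to\theta_0$.*

By part 1, the difference of the two joint densities tends to zero uniformly if the errors have equicontinuous densities, and in $L^1$ if they have a common density. The last condition in part 2 is the form of identifiability used in XT's proof. It holds when $\Theta$ is compact and $D$ is continuous with $\theta_0$ as its only zero.

*Proof.* The Jacobian of the $\tau$-step map at $C_0$ has spectral radius less than one. That map is therefore a contraction near $C_0$ in a suitable norm. The orbit of $X_0$ enters this neighborhood at a multiple of $\tau$, and by continuity so does every orbit starting close to $X_0$. Thus, for some $M$ and some $\rho<1$,
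$$
|g_{\theta_0}^{[k]}(v)-c_k|\le M\rho^k\qquad(k\ge1) \tag{A.2}
$$
for all $v$ near $X_0$. For small $\kappa$, this includes every possible value of $Y_0$. Starting at $v$ produces the independent observations $g_{\theta_0}^{[k]}(v)+\eta_k$, so part 1 follows.

Let $z_k=g_{\theta_{\{m\}}}^{[k]}(Y_0)$ and $Z_k=(z_k,\ldots,z_{k-p+1})^\top$. For $k\ge1$, the error $\eta_k$ is independent of $Y_0$ and adds only a constant to the criterion. Comparison with $\theta_0$ therefore gives
$$
\sum_{k=1}^m\mathbf E(z_k-x_k)^2\le\sum_{k=1}^m\mathbf E\{g_{\theta_0}^{[k]}(Y_0)-x_k\}^2 .
$$
By (A.2) at $v=X_0$ and $v=Y_0$, it follows that $\sum_{k=1}^m\mathbf E(z_k-c_k)^2=O(1)$.

Take $\lfloor m/(p+\tau)\rfloor$ disjoint windows of $p+\tau$ consecutive indices in $\{1,\ldots,m\}$. For at least one window and one value of $Y_0$, the sum of $(z_k-c_k)^2$ over the window is $O(1/m)$. For large $m$, each of the last $\tau$ indices $k$ in that window then satisfies
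$$
|g_{\theta_{\{m\}}}(C_{k-1})-c_k|\le L\|C_{k-1}-Z_{k-1}\|+|z_k-c_k|=O(m^{-1/2}),
$$
because $z_k=g_{\theta_{\{m\}}}(Z_{k-1})$. These indices cover one period, so squaring and summing proves part 2. ∎
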